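\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\journal{}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\begin{frontmatter}

\title{Verification on a half-line for constrained exploratory stochastic linear--quadratic control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the main theorem of Wu, Pan, Li and Wu (2026), which identifies the value
function and the optimal conditional mean of a scalar exploratory linear--quadratic problem with
nonnegative policy means. The second derivative of the value function can jump at the origin. Earlier
proofs for such problems handle this jump by viscosity verification or by Tanaka's formula. We instead
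stop each competing trajectory at its first zero and discard the remaining cost, which is nonnegative.
The ordinary It\^o formula for a quadratic function then suffices. As a supplement, we show that the
dynamic-programming and comparison hypotheses of the theorem can be removed when the control weight is
uniformly positive definite, and that they cannot be removed in general.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

An unconstrained stochastic linear--quadratic (LQ) problem is verified in one step: apply It\^o's
formula to the quadratic form given by the Riccati equation, and complete the square
\citep[Chapter~6]{YongZhou1999}. When the state is scalar and the control must be nonnegative, there
is one Riccati equation for each sign of the state \citep{LiZhouLim2002,HuZhou2005,WuEtAl2020}. The
candidate value equals $P_+(t)x^2$ for $x>0$ and $P_-(t)x^2$ for $x<0$. It is generally not twice
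differentiable at zero, so the classical It\^o formula does not apply to it.

\citet{WuPanLiWu2026} considered an exploratory version of this problem. Actions are randomized, their
conditional mean is nonnegative, and their covariance is a given matrix times the squared state.
Theorem~1 of that paper states that the piecewise quadratic candidate is the value function and the
unique viscosity solution of the Hamilton--Jacobi--Bellman (HJB) equation. It also gives the optimal
conditional mean. Dynamic-programming and comparison conditions are among its hypotheses.

Our observation is that the verification never has to follow a trajectory across zero. Until its first
zero, the state remains on a half-line where the candidate is a single quadratic. At that zero the
candidate vanishes, and no continuation can cost less than zero. The classical calculation, stopped at
this time, therefore bounds the cost of every policy from below.

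This paper makes two contributions.
\begin{enumerate}
\item \textbf{An elementary proof of the main theorem.}
One cost identity gives both the lower bound and the optimality of the proposed mean
(Lemma~\ref{lem:identity} and Theorem~\ref{thm:main}). The proof uses no local time, generalized It\^o
formula, adjoint equation, or verification theorem for viscosity solutions.
\item \textbf{The role of the hypotheses.}
If the control weight is uniformly positive definite, all the conclusions hold without the
dynamic-programming and comparison conditions (Proposition~\ref{prop:unconditional}). Two examples show
what can fail when it is only pointwise positive definite (Proposition~\ref{prop:examples}). The proof
of Theorem~\ref{thm:main} does not depend on these supplements.
\end{enumerate}

Section~\ref{subsec:literature} compares the argument with earlier ones, and
Section~\ref{sec:formulation} recalls the model. Sections~\ref{subsec:moments}--\ref{subsec:main}
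contain the whole proof of the main theorem. Section~\ref{subsec:supplements} states the supplements,
which are proved in the appendix, and Section~\ref{sec:conclusion} gives closing remarks.

\subsection{Related literature}
\label{subsec:literature}

The viscosity approach to the no-shorting problem is due to \citet{LiZhouLim2002}. It was carried over
to linear control constraints by \citet{WuEtAl2020}, and to constraints on the policy mean by
\citet{LiWangZhou2026} and \citet{WuPanLiWu2026}. One computes the second-order sub- and
superdifferentials of the candidate on the separating boundary and identifies the value by uniqueness of
viscosity solutions. Optimality of the feedback then rests on a nonsmooth verification theorem such as
that of \citet{ZhouYongLi1997}.

The closest earlier argument, and the simplest that we know, is the direct verification of
\citet{HuZhou2005} for cone constraints and random coefficients; see \citet{HuShiXu2022} for regime
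switching. It applies Tanaka's formula to $X^+$ and $X^-$, expands $P_+(X^+)^2$ and $P_-(X^-)^2$, checks
that the local-time terms vanish, and adds the two expansions. This can be adapted to the exploratory
model, and it can be rephrased through an It\^o formula for functions with a Lipschitz derivative. Either
form needs stochastic calculus for nonsmooth functions. Our proof removes that ingredient and uses only
one Riccati equation for each initial state. For related models, \citet{CzichowskySchweizer2013} used
the martingale optimality principle, and \citet{LiLiLiLuo2026} used an adjoint equation together with
a one-sided invariance property of the closed-loop state.

Several ingredients below are borrowed. The exploratory dynamics come from
\citet{WangZariphopoulouZhou2020}. The moment calculation and the Riccati equations are those of
\citet{WuPanLiWu2026}, and the scaling step is the state separation of \citet{WuEtAl2020}; we rederive
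what we use. Verification up to an exit time is a textbook device for problems posed on a domain
\citep[Chapter~IV]{FlemingSoner2006}. It is also well known that the \emph{optimal} state does not cross
the separating boundary \citep{LiWangZhou2026,WuPanLiWu2026}. The simplification consists in stopping
\emph{every admissible} state there.

\section{Problem Formulation}
\label{sec:formulation}

We recall the auxiliary exploratory problem of \citet[Section~2]{WuPanLiWu2026}, with the same
assumptions.

\subsection{Notation}

We use the following conventions:
\begin{itemize}
\item $\R_+^n$ is the nonnegative orthant, and $\|\cdot\|$ is the Euclidean norm;
\item $\succeq$ and $\succ$ are the semidefinite and definite orders on symmetric matrices;
\item $W$ is an $m$-dimensional Brownian motion with its augmented filtration
$(\mathcal F_s)_{0\le s\le T}$;
\item $c$ is a positive constant that may change from line to line;
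\item a statement containing $\pm$ is read once with each sign.
\end{itemize}

\subsection{Coefficients and standing assumptions}

The data are functions $A,q$ with values in $\R$, $B,S$ in $\R^n$, $C$ in $\R^m$, and $D$ in
$\R^{n\times m}$, symmetric $n\times n$ matrix functions $R,\Psi$, and a constant $q_T$. Their time
argument is usually omitted. With $D_j$ the $j$th column of $D$, put
\begin{gather*}
b(s,x,u):=Ax+B^\top u,\qquad \sigma_j(s,x,u):=xC_j+D_j^\top u,\\
\ell(s,x,u):=u^\top Ru+2xS^\top u+qx^2.
\end{gather*}

\begin{assumption}
All these functions are deterministic, measurable and bounded on $[0,T]$, and $\Psi\succeq0$.
\end{assumption}

\begin{assumption}
$q_T\ge0$, and $\begin{pmatrix}R&S\\S^\top&q\end{pmatrix}\succeq0$ at each time.
\end{assumption}

\begin{assumption}
$R\succ0$ at each time.
\end{assumption}

\begin{assumption}
$DD^\top\succeq\delta I_n$ on $[0,T]$ for some $\delta>0$.
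\end{assumption}

In Assumption~1, boundedness refers to $A,B,C,D,R,S,q$ and $\Psi$.

\subsection{Randomized feedback policies}

A policy is a measurable family $\pi_s(du\mid x)$ of probability laws on $\R^n$ with mean
$a^\pi(s,x)\in\R_+^n$ and covariance $x^2\Psi(s)$. Let $\widetilde b^\pi$, $(\widetilde\sigma_j^\pi)^2$
and $\overline\ell^\pi$ be the averages of $b$, $\sigma_j^2$ and $\ell$ under this law, with
$\widetilde\sigma_j^\pi\ge0$. The state and the cost are
\begin{gather}
dX_s=\widetilde b^\pi(s,X_s)\,ds+\sum_{j=1}^m\widetilde\sigma_j^\pi(s,X_s)\,dW_j(s),\qquad X_t=x,
\label{eq:state}\\
J^\Psi(t,x;\pi):=\E\left[\int_t^T\overline\ell^\pi(s,X_s)\,ds+q_TX_T^2\right].
\notag
\end{gather}
The policy is \emph{admissible} from $(t,x)$ if \eqref{eq:state} has a unique solution, the process
$a_s:=a^\pi(s,X_s)$ satisfies $\E\int_t^T\|a_s\|^2ds<\infty$, and the cost is finite. Uniqueness may be
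understood pathwise or in law. The value $V^\Psi(t,x)$ is the infimum of the cost over admissible
policies.

\section{Main Results}
\label{sec:results}

We first write the Riccati equations as a pointwise inequality. We then prove the cost identity and
deduce the theorem. Assumptions~1--4 are in force throughout.

\subsection{From action distributions to quadratic rates}
\label{subsec:moments}

Under a law with mean $a$ and covariance $x^2\Psi$, the average of $u^\top Mu$ is
$a^\top Ma+x^2\tr(M\Psi)$. Hence, with $a=a^\pi(s,x)$,
\begin{equation}
\widetilde b^\pi=b(s,x,a),\qquad
(\widetilde\sigma_j^\pi)^2=\sigma_j(s,x,a)^2+x^2D_j^\top\Psi D_j.
\label{eq:moments}
\end{equation}
The total variance rate, the drift of $X^2$, and the running cost are therefore
\begin{align*}
\Gamma(s,x,a)&:=\|xC+D^\top a\|^2+x^2\tr(DD^\top\Psi),\\
N(s,x,a)&:=2x\,b(s,x,a)+\Gamma(s,x,a),\\
L(s,x,a)&:=\ell(s,x,a)+x^2\tr(R\Psi).
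\end{align*}
These are quadratic forms in $(x,a)$ with bounded coefficients, and $\Gamma,L\ge0$. With
$\G^aw:=w_t+b\,w_x+\frac12\Gamma w_{xx}$, the HJB equation
\citep[equation~(32)]{WuPanLiWu2026} reads
\begin{equation}
\inf_{a\in\R_+^n}\{\G^aw+L\}=0,\qquad w(T,x)=q_Tx^2.
\label{eq:hjb}
\end{equation}
A continuous function $w$ on $[0,T]\times\R$ with these terminal values is a \emph{viscosity solution}
if the following holds at each point of $(0,T)\times\R$, for each $\varphi$ that is $C^{1,2}$ near that
point. The quantity $\inf_a\{\G^a\varphi+L\}$ is $\ge0$ if $w-\varphi$ has a local maximum there, and is
$\le0$ if $w-\varphi$ has a local minimum there.

\subsection{Regional Riccati equations}

For $P\in C^1([0,T])$, define
\[
\Delta_P(s,x,a):=\dot P(s)x^2+P(s)N(s,x,a)+L(s,x,a).
\]
The regional Riccati equations are
\begin{equation}
\min_{K\in\R_+^n}\Delta_{P_\pm}(s,\pm1,K)=0\quad(0\le s\le T),\qquad P_\pm(T)=q_T.
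\label{eq:riccati}
\end{equation}
They coincide with equation~(38) of \citet{WuPanLiWu2026}, because
\begin{equation}
\begin{aligned}
\Delta_P(s,\pm1,K)={}&\dot P+[2A+\|C\|^2+\tr(DD^\top\Psi)]P+q+\tr(R\Psi)\\
&+K^\top(R+PDD^\top)K\pm2[S+P(B+DC)]^\top K.
\end{aligned}
\label{eq:expanded}
\end{equation}
Let $P_\pm$ be nonnegative $C^1$ solutions. Since $R+P_\pm DD^\top\succ0$, the minimizer $K_\pm(s)$ in
\eqref{eq:riccati} is unique. It depends continuously on the coefficients of \eqref{eq:expanded}, so it
is measurable in $s$. The candidate value and mean are
\[
v(s,x):=P_\pm(s)x^2,\qquad a^*(s,x):=|x|K_\pm(s)\qquad\text{for }\pm x\ge0.
\]
For $\pm x>0$, homogeneity gives $\Delta_P(s,x,a)=x^2\Delta_P(s,\pm1,a/|x|)$. Thus, for $\pm x>0$ and
$a\in\R_+^n$,
\begin{equation}
\Delta_{P_\pm}(s,x,a)\ge0,\quad\text{with equality exactly when }a=a^*(s,x).
\label{eq:pointwise}
\end{equation}

\subsection{Stopping at the first zero}

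\begin{lemma}[Cost identity]
\label{lem:identity}
Let $\pi$ be admissible from $(t,x)$, and put $\tau:=\inf\{s\ge t:X_s=0\}\wedge T$. For every
$P\in C^1([0,T])$ with $P(T)=q_T$,
\begin{equation}
\begin{aligned}
J^\Psi(t,x;\pi)={}&P(t)x^2+\E\int_t^\tau\Delta_P(s,X_s,a_s)\,ds\\
&+\E\left[\int_\tau^TL(s,X_s,a_s)\,ds+q_TX_T^2\mathbf 1_{\{\tau<T\}}\right].
\end{aligned}
\label{eq:identity}
\end{equation}
\end{lemma}

\begin{proof}
It\^o's formula for $P(s)x^2$ gives
\[
P(\tau)X_\tau^2+\int_t^\tau L\,ds=P(t)x^2+\int_t^\tau\Delta_P\,ds+M_\tau,
\]
where $M_t=0$ and $dM=2PX\sum_j\widetilde\sigma_j^\pi\,dW_j$. The usual estimate shows that $M$ is a
martingale. Indeed, $b^2+\Gamma\le c(x^2+\|a\|^2)$, so localization and the inequalities of Doob and
Gronwall give $\E\sup_sX_s^2<\infty$. Hence
$\langle M\rangle_T^{1/2}\le c\sup_s|X_s|\,(\int_t^T\Gamma\,ds)^{1/2}$ is integrable, and
$\E M_\tau=0$ by the Burkholder--Davis--Gundy inequality.

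Since $X_\tau=0$ on $\{\tau<T\}$, we have $P(\tau)X_\tau^2=q_TX_T^2\mathbf 1_{\{\tau=T\}}$. Take
expectations and add the last term of \eqref{eq:identity} to both sides.
\end{proof}

\subsection{Main theorem: value function and optimal conditional mean}
\label{subsec:main}

\citet{WuPanLiWu2026} assume standard dynamic-programming and comparison conditions without listing
them. We record the two consequences by which their proof identifies the value.

\begin{assumption}[Dynamic programming and comparison]
\label{ass:dp}
$V^\Psi$ is a viscosity solution of \eqref{eq:hjb}, and \eqref{eq:hjb} has at most one viscosity solution
in a class of functions containing $V^\Psi$ and $v$.
\end{assumption}

Parts (i) and (iii) below contain their Theorem~1. Assumption~\ref{ass:dp} enters only in the last
sentence of the statement.

\begin{theorem}[Value function and optimal conditional mean]
\label{thm:main}
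Let Assumptions~1--4 hold, and let $P_+,P_-\in C^1([0,T])$ be nonnegative solutions of
\eqref{eq:riccati}.
\begin{enumerate}
\item[(i)] $V^\Psi\ge v$. Every policy that is admissible from $(t,x)$ and has conditional mean $a^*$
has cost $v(t,x)$, and is therefore optimal.
\item[(ii)] If $K_\pm$ are bounded, the Gaussian policy $\mathcal N(a^*(s,x),x^2\Psi(s))$ is admissible
from every initial point. In particular, $V^\Psi=v$.
\item[(iii)] The function $v$ is a viscosity solution of \eqref{eq:hjb}. Under Assumption~\ref{ass:dp},
it is the unique one and $V^\Psi=v$, whether or not $K_\pm$ are bounded.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Choose the sign with $\pm x\ge0$ and take $P=P_\pm$ in \eqref{eq:identity}. By continuity,
$\pm X_s>0$ on $[t,\tau)$, so the first expectation is nonnegative by \eqref{eq:pointwise}. The second is
nonnegative because $L\ge0$ and $q_T\ge0$. Hence $J^\Psi(t,x;\pi)\ge v(t,x)$.

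Suppose that $a^\pi=a^*$. The first expectation vanishes by \eqref{eq:pointwise}. The coefficients
\eqref{eq:moments} vanish at the origin, so $X_{\cdot\wedge\tau}$ also solves \eqref{eq:state}. By
uniqueness, $X$ stays at zero once it gets there. As $L(s,0,0)=0$, the second expectation vanishes too.

(ii) On each half-line, the coefficients \eqref{eq:moments} at $a=a^*$ equal $|x|$ times bounded
measurable functions of time. They are thus Lipschitz in $x$, uniformly in time. Hence \eqref{eq:state}
has a unique strong solution, and $\E\sup_sX_s^2<\infty$. Admissibility follows from
$\|a_s\|\le c|X_s|$.

(iii) For $\pm x>0$, we have $\G^av+L=\Delta_{P_\pm}$. By \eqref{eq:pointwise}, $v$ is a classical
solution there, and hence a viscosity solution because $\Gamma\ge0$. Now let $v-\varphi$ have a local
extremum at $(t,0)$. Since $0\le v\le cx^2$, we get $\varphi_t=\varphi_x=0$ at that point, and so
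\[
\G^a\varphi+L=\tfrac12\varphi_{xx}\|D^\top a\|^2+a^\top Ra.
\]
The choice $a=0$ shows that the infimum is $\le0$. At a local maximum,
$\varphi(t,y)-\varphi(t,0)\ge v(t,y)\ge0$ for small $y$. Then $\varphi_{xx}\ge0$, and the infimum is
$\ge0$. Since $v(T,x)=q_Tx^2$, the function $v$ is a viscosity solution. The remaining claims are now
immediate from Assumption~\ref{ass:dp}.
\end{proof}

\subsection{Necessity of the mean and the role of the hypotheses}
\label{subsec:supplements}

The proof of the main theorem is complete. The three results below supplement it. The first is a converse
to part (i): no other mean attains $v$.

\begin{proposition}[Necessity of the mean]
\label{prop:necessity}
In the setting of Theorem~\ref{thm:main}, if $\pi$ is admissible and $J^\Psi(t,x;\pi)=v(t,x)$, then
$a_s=a^*(s,X_s)$ for almost every $(s,\omega)$.
\end{proposition}

\begin{proof}
The argument is in \ref{app:necessity}.
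\end{proof}

The second removes Assumption~\ref{ass:dp} altogether when $R$ is uniformly positive definite. By
Assumption~3, this covers every continuous $R$.

\begin{proposition}[Removal of Assumption~\ref{ass:dp}]
\label{prop:unconditional}
Consider the setting of Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(i)] If $q_T>0$, or if $R\succeq\rho I_n$ on $[0,T]$ for some $\rho>0$, then $K_\pm$ are bounded.
Hence $V^\Psi=v$ and an optimal policy exists.
\item[(ii)] If $R\succeq\rho I_n$ on $[0,T]$ for some $\rho>0$, then $v$ is the only nonnegative
viscosity solution of \eqref{eq:hjb} with polynomial growth.
\end{enumerate}
\end{proposition}

\begin{proof}
The argument is in \ref{app:unconditional}.
\end{proof}

The third explains the form of Theorem~\ref{thm:main} when $R$ is only pointwise positive definite.

\begin{proposition}[Degenerate control weights]
\label{prop:examples}
Each of the following occurs for some data satisfying the hypotheses of Theorem~\ref{thm:main}.
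\begin{enumerate}
\item[(i)] $V^\Psi\ne v$.
\item[(ii)] Assumption~\ref{ass:dp} holds, but there is no optimal policy from $(0,1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The examples are in \ref{app:examples}.
\end{proof}

By (i), the value formula for unbounded gains needs some further hypothesis, such as
Assumption~\ref{ass:dp}. By (ii), the assertion that $a^*$ is the optimal mean must be read with the
admissibility proviso of Theorem~\ref{thm:main}(i), here and in \citet{WuPanLiWu2026}.

\section{Conclusion}
\label{sec:conclusion}

Stopping at the first zero reduces the verification for the constrained exploratory LQ problem to It\^o's
formula for one quadratic function (Lemma~\ref{lem:identity} and Theorem~\ref{thm:main}). The case
$\Psi=0$ covers the problem without exploration. The argument relies on continuous scalar paths and
nonnegative costs. It does not apply as it stands to models in which the state can jump across zero, or
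to indefinite costs.

\appendix
\section{Proofs for the supplementary results}

\subsection{Proof of Proposition~\ref{prop:necessity}}
\label{app:necessity}

Both expectations in \eqref{eq:identity} vanish for the choice of $P$ made in the proof of
Theorem~\ref{thm:main}. By \eqref{eq:pointwise}, the claim holds before $\tau$. Moreover, on $\{\tau<T\}$
no cost is incurred after $\tau$. At almost every later time with $X_s=0$, we thus have
$a_s^\top Ra_s=0$, so that $a_s=0=a^*(s,0)$.

For a rational $r\in(t,T)$, let $E:=\{\tau\le r,\ \pm X_r>0\}\in\mathcal F_r$ and
$\tau_r:=\inf\{s\ge r:X_s=0\}\wedge T$. The calculation in Lemma~\ref{lem:identity}, carried out on
$[r,\tau_r]$ and multiplied by $\mathbf 1_E$, gives
\[
0=\E\left[\mathbf 1_E\left(\int_r^TL\,ds+q_TX_T^2\right)\right]
\ge\E\left[\mathbf 1_E\left(P_\pm(r)X_r^2+\int_r^{\tau_r}\Delta_{P_\pm}ds\right)\right].
\]
By \eqref{eq:pointwise}, the claim holds on $[r,\tau_r)$ on the event $E$. These countably many intervals
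cover all $s\in(\tau,T)$ with $X_s\ne0$. \qed

\subsection{Proof of Proposition~\ref{prop:unconditional}}
\label{app:unconditional}

\textit{1. Bounded gains.} Comparing $K_\pm$ with $K=0$ in \eqref{eq:expanded} gives
\[
K_\pm^\top(R+P_\pm DD^\top)K_\pm\le c\|K_\pm\|.
\]
This bounds $K_\pm$ when $R\succeq\rho I_n$. Suppose instead that $q_T>0$. Assumption~4 gives
$N(s,\pm1,K)\ge-c$ for all $K$, so \eqref{eq:riccati} and $L\ge0$ imply $\dot P_\pm\le cP_\pm$. Hence
$P_\pm\ge q_Te^{-cT}$, and $P_\pm DD^\top$ is uniformly positive definite. This proves (i).

For (ii), let $w$ be a nonnegative viscosity solution of polynomial growth. We use perturbations of $v$
as test functions, and only at points with $x\ne0$.

\textit{2. The bound $w\le v$.} Choose an integer $k\ge1$ with $w\le c(1+|x|^{2k-1})$, and put
$h(x):=x^{-2}+x^{2k}$. At $a=a^*$, Step~1 gives $|b|\le c|x|$ and $\Gamma\le cx^2$. Thus
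$\G^{a^*}(e^{-\lambda t}h)\le0$ for large $\lambda$. For $\varepsilon>0$, the function
\[
\varphi:=v+\varepsilon\bigl(e^{-\lambda t}h+1/t\bigr)
\]
then satisfies $\G^{a^*}\varphi+L<0$ on $(0,T]\times(\R\setminus\{0\})$. The difference $w-\varphi$ tends
to $-\infty$ as $t\to0$, $x\to0$ or $|x|\to\infty$, so it attains a maximum on this set. The viscosity
inequality excludes a maximum with $t<T$, and $w-\varphi<0$ at $t=T$. Hence $w\le\varphi$. Letting
$\varepsilon\downarrow0$ and using continuity gives $w\le v$.

\textit{3. The bound $w\ge v$.} We absorb the unbounded control terms with a factor $\mu<1$, a device
taken from \citet{DaLioLey2006,DaLioLey2008}. Since $L\ge\frac\rho2\|a\|^2-cx^2$, there is a constant
$\kappa>0$ with
\[
N\le\kappa(L+x^2),\qquad 2P_\pm\Gamma\le\kappa(L+x^2).
\]
For $\mu,\theta\in(0,1)$, let $f(y):=\mu[(1+y)^\theta-1]$. For $y\ge0$, we have $f(y)\le y$,
$0<f'(y)\le\mu$ and $y|f''(y)|\le1-\theta$. For $\pm x>0$, the relations $\G^av\ge-L$ and
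$v_x^2=4P_\pm v$ give
\[
\G^af(v)=f'(v)\,\G^av+2P_\pm\Gamma\,vf''(v)\ge-\mu L-\kappa(1-\theta)(L+x^2).
\]
Now take $\lambda:=\kappa+1$, so that
\[
\G^a(e^{-\lambda t}x^2)=e^{-\lambda t}(N-\lambda x^2)\le\kappa L-e^{-\lambda T}x^2.
\]
Set $\varphi:=f(v)-\varepsilon(e^{-\lambda t}x^2+1/t)$. For $x\ne0$ and all $a\in\R_+^n$,
\[
\G^a\varphi+L\ge[1-\mu-\kappa\varepsilon-\kappa(1-\theta)]L
+[\varepsilon e^{-\lambda T}-\kappa(1-\theta)]x^2+\varepsilon/t^2.
\]
Fix $0<\varepsilon<(1-\mu)/\kappa$. Both brackets are nonnegative for $\theta$ close to $1$, and then
$\inf_a\{\G^a\varphi+L\}>0$.

Since $w\ge0$ and $f(v)$ grows subquadratically, $w-\varphi$ tends to $+\infty$ as $t\to0$ or
$|x|\to\infty$. It therefore attains a minimum on $(0,T]\times\R$. By the viscosity inequality, the
minimum point has $x=0$ or $t=T$. In the first case $\varphi<0\le w$, and in the second
$\varphi<v=w$. Hence $w\ge\varphi$ everywhere. Let $\theta\uparrow1$, $\varepsilon\downarrow0$ and
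$\mu\uparrow1$, in this order. This gives $w\ge v$ for $t>0$, and at $t=0$ by continuity. \qed

\subsection{Proof of Proposition~\ref{prop:examples}}
\label{app:examples}

Take $n=m=1$, $T=1/2$, $A=B=C=\Psi=q_T=0$ and $D=1$. Let $\ell(s,x,u)=(r(s)u-x)^2$, where $r$ is
bounded, measurable and positive. Assumptions~1--4 hold, and \eqref{eq:riccati} becomes
\[
\dot P_++\frac{P_+}{r^2+P_+}=0,\qquad \dot P_-+1=0,\qquad P_\pm(T)=0.
\]
We use the solutions $P_+=0$ and $P_-=T-s$, for which $K_+=1/r$ and $K_-=0$.

(i) Let $r(s)=T-s$ for $s<T$ and $r(T)=1$. The function $P(s):=(T-s)/2$ satisfies
\[
\min_{K\ge0}\Delta_P(s,1,K)=-\frac12+\frac1{2(T-s)+1}\ge0,\qquad s<T.
\]
Lemma~\ref{lem:identity} with this $P$ gives $V^\Psi(0,1)\ge1/4$, whereas $v(0,1)=0$.

(ii) Let $r(s)=s$ for $s>0$ and $r(0)=1$. Proposition~\ref{prop:unconditional} applies on each interval
$[\varepsilon,T]$. Thus $V^\Psi=v$ for $t>0$, and by continuity $v$ is the only nonnegative viscosity
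solution of polynomial growth on $[0,T]\times\R$. From $(0,x)$, using the mean $0$ before time
$\varepsilon$ and $a^*$ afterwards costs $\varepsilon x^2+v(\varepsilon,x)$, which tends to $v(0,x)$. So
$V^\Psi=v$ at $t=0$ as well, and Assumption~\ref{ass:dp} holds.

An optimal policy from $(0,1)$ would have zero cost, which forces $a_s=X_s/s$ almost everywhere. Every
admissible state from this point is a martingale with mean $1$. Hence $\E a_s^2\ge s^{-2}$ for almost
every $s$, contradicting square integrability. \qed

\end{document}
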